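\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ts}{\mathsf T}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}

\begin{document}
\title[Sharp Fisher information asymptotics]{Sharp Fisher information asymptotics for time inhomogeneous stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the leading term of the relative Fisher information for slowly varying stochastic differential equations (SDEs), which may be irreversible or degenerate. Feng, Zuo and Li proved an upper bound that yields decay when a Hessian matrix is positive definite. We require positivity only in the noiseless directions, together with confinement and a Poincar\'e inequality whose constant may blow up. The Fisher information is then asymptotically equivalent to the Dirichlet energy of a corrector. For overdamped, irreversible and underdamped annealing of a non-convex potential at temperature $C/\log t$, with $C$ above the critical depth $E_*$, the Fisher information is $t^{-2+D_*/C+o(1)}$ and the $L^1$ distance to the Gibbs distribution is $t^{-1+D_*/C+o(1)}$. The constant $D_*$ is explicit, and $D_*<E_*$ whenever $E_*>0$. In the strongly convex overdamped case, the Fisher information is equivalent to an explicit multiple of $(t\log t)^{-2}$.
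\end{abstract}
\maketitle

\section{Introduction}
Simulated annealing and many sampling algorithms run a diffusion whose coefficients change slowly. The law $p(t,\cdot)$ of the diffusion is meant to follow a moving reference distribution $\pi(t,\cdot)$, and a basic question is how far it lags behind. Feng, Zuo and Li \cite{FZL} measure the lag by a weighted relative Fisher information $\mathrm I_{a,z}(t)$. Their main theorem bounds $\mathrm I_{a,z}$ in terms of a lower bound $\lambda(t)$ for a Hessian matrix and of averages of a correction term against $p$. The bound gives decay for positive $\lambda$, which in overdamped annealing amounts to strong convexity of the potential. For the temperature $C/\log t$ they deduce the rates $O(t^{-1})$ in Fisher information and $O(t^{-1/2})$ in $L^1$.

This paper improves that theorem in two ways when the coefficients vary slowly. First, the Hessian matrix has to be positive only on the kernel of the diffusion matrix, so no convexity is needed. Second, the upper bound becomes an asymptotic equivalence, with a polynomially small relative error and a leading term that does not involve $p$; see Theorem \ref{thm:main}. As an application, let $V\ge0$ vanish only at the origin, and let $\ell(x)$ be the infimum of $\max V$ over continuous paths from $x$ to the origin. Put
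\begin{equation}\label{depths}
E_*=\sup_x\big(\ell(x)-V(x)\big),\qquad D_*=\sup_x\big(\ell(x)-2V(x)\big).
\end{equation}
For every $C>E_*$, and for overdamped, irreversible and underdamped annealing alike, we prove
\begin{equation}\label{rates}
\mathrm I_{a,z}(t)=t^{-2+D_*/C+o(1)},\qquad \int|p-\pi|\,dx=t^{-1+D_*/C+o(1)}.
\end{equation}
For a double well with upper minimum at height $V_1$ and saddle at height $V_s$, one has $E_*=V_s-V_1$ and $D_*=\max\{V_s-2V_1,0\}$. A well that lies high enough therefore does not change the exponents.

The role of the critical depth $E_*$ for diffusions goes back to \cite{HKS,Miclo}. Entropy methods give the bound $t^{-1+E_*/C+o(1)}$ for the Kullback--Leibler (KL) divergence in the overdamped case \cite{TZ}. They give the same exponent for a combination of entropy and Fisher information in kinetic and third-order models \cite{Mon,HTW,WZ}. Tracking bounds for general moving targets appear in \cite{GTC,HZ,NFH,Nit,XZZ}, and the Wasserstein action of the target enters the bounds of \cite{GTC,Nit}. The R\'enyi inequality of \cite[Theorem 3.1]{XZZ} is essentially quadratic in the speed of the target. Applied to overdamped annealing, it leads to the $L^1$ bound $t^{-1+E_*/C+o(1)}$. In the strongly convex case, an upper bound $t^{-2+o(1)}$ for the Fisher information can also be extracted from the dissipation inequality of \cite{FZL} by the Cauchy--Schwarz inequality.

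These results are upper bounds. The rates \eqref{rates} are two-sided, and their exponents are strictly better than those above whenever $E_*>0$. We are not aware of earlier exact exponents for these two quantities in non-convex diffusion annealing. The form of the leading term is predicted by linear response theory, where it appears as a thermodynamic metric \cite{SC,MJ}. We prove it at each large time, with degenerate noise and a closing spectral gap. The proof borrows the twisted norms of Villani \cite{Vil} in the pointwise form of Baudoin \cite{Bau}, Lyapunov weights as in \cite{BGH}, and the path arguments and $L^q$ density estimates of \cite{HKS}. The main additional step is an energy estimate for $\partial_t(p/\pi)$.

Section \ref{sec2} fixes the setting, and Section \ref{sec3} states and proves the main theorem. Sections \ref{sec4} and \ref{sec5} treat non-degenerate and underdamped annealing. The appendix verifies the regularity used in these examples.

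\section{Setting}\label{sec2}
\subsection{General setting}
Let $d=m+n$ with $m\ge0$, and write $x=(y,v)\in\R^m\times\R^n$. For $t\ge t_0>1$, consider
\begin{equation}\label{SDE}
dX_t=b(t,X_t)\,dt+\sqrt2\,a(t,X_t)\,dB_t .
\end{equation}
The first $m$ rows of the $d\times n$ matrix $a$ vanish, so the noise acts on $v$. Let $p(t,x)$ be the density of $X_t$, and put $A=aa^\ts$.

We write $F\prec G$ if, for each $\delta>0$, one has $F\le t^\delta G$ for all large $t$, uniformly in $x$ and in any test function or vector involved. The letter $N$ denotes an arbitrarily large exponent.

\subsection{Gradient and non-gradient decomposition}
Let $\pi(t,x)>0$ be a probability density, let $J(t,x)$ be an antisymmetric matrix, and put $Q=A+J$. Following \cite{MCF}, we take the drift $b$, and define the dual drift $b^*$, by
\[
b_j=\frac1\pi\sum_i\partial_i(\pi Q_{ji}),\qquad b^*_j=\frac1\pi\sum_i\partial_i(\pi Q_{ij}).
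\]
The non-gradient field of \cite{FZL} is then $\gamma=(b^*-b)/2$, and $\nabla\cdot(\pi\gamma)=0$. All coefficients are smooth. We assume that, on bounded time intervals, all derivatives of $a,J,\log\pi$ grow at most polynomially in $x$, and the $x$-derivatives of positive order of $a,b,b^*$ are bounded.

The generator is $L=A:\nabla^2+\la b,\nabla\ra$. Its adjoint in $L^2(\pi)$ is
\[
L^*\phi=A:\nabla^2\phi+\la b^*,\nabla\phi\ra=\pi^{-1}\nabla\cdot(\pi Q\nabla\phi).
\]
Put $h=p/\pi$, $u=h-1$, $\cR=\partial_t\log\pi$ and $\cD=\partial_t-L^*$. The Fokker--Planck equation becomes
\begin{equation}\label{FP}
\cD u=-\cR h .
\end{equation}
We call $p$ \emph{admissible} if for every $\theta>0$ there is $t_\theta$ such that $h$ and each of its derivatives are $O(e^{\theta|x|^2})$, locally uniformly in $t\ge t_\theta$. The constants may depend on $t$ in any way. This property only serves to justify differentiation under the integral and integration by parts at large times.

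\subsection{Lyapunov functionals}
We write $\|\cdot\|_q$ for the norm of $L^q(\pi(t,\cdot))$, and $\|\cdot\|=\|\cdot\|_2$. A dot denotes $\partial_t$. Let $z(t,x)$ be any $d\times m$ matrix such that $aa^\ts+zz^\ts$ and its inverse have norm $\prec1$. The functional of \cite{FZL} is
\[
\mathrm I_{a,z}(t)=\int\big\la\nabla\log h,(aa^\ts+zz^\ts)\nabla\log h\big\ra\,p\,dx .
\]
Where $h=0$ we have $\nabla h=0$, and quotients by $h$ are read as $0$. To measure the motion of the reference, define
\[
\mathsf s_j(t)=\sup\Big\{\int\phi\,\partial_t^j\pi\,dx:\ \phi\in H^1(\pi),\ \|\nabla\phi\|\le1\Big\},\qquad j=1,2.
\]
The number $\mathsf s_1$ is the speed of $t\mapsto\pi(t,\cdot)$ in the Wasserstein-2 metric.

\section{Time dependent Fisher information asymptotics}\label{sec3}
\subsection{Fisher information decay}
Fix exponents $0\le\nu<\alpha\le1$, and put
\[
\eps=t^{-\alpha},\qquad \rho=t^{-\nu},\qquad \eta=\eps/\rho .
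\]
Here $\eps$ is the speed of the coefficients and $\rho$ is the relaxation rate.

\begin{definition}[Hessian matrix]
Let $M(t)$ be symmetric and positive definite, and write $|\xi|_M^2=\la\xi,M\xi\ra$. For a symmetric matrix $X$, let $\nabla A:X$ be the vector $(\partial_iA:X)_i$. Let $\omega(t,x)\ge0$ be the least number with $|\nabla A:X|_M^2\le\omega^2\operatorname{tr}(AXMX)$ for all such $X$. With $(\nabla b^*)_{ij}=\partial_ib^*_j$, set
\[
\mathfrak R_M(\xi)=-\la M\xi,\nabla b^*\xi\ra-\omega^2|\xi|_M^2 .
\]
\end{definition}

We make the following assumptions for large $t$.
\begin{itemize}
\item[(H1)] \emph{Confinement and size.} There are $c>0$ and a smooth function $W(x)\ge1$, comparable to $1+|x|^2$ and with bounded Hessian, such that $LW\le c^{-1}-cW$ and $\int e^{cW}d\pi\prec1$. Moreover,
\[
|\xi_v|^2\prec\la\xi,A\xi\ra,\qquad |Q|+|\nabla Q|+|\nabla b^*|\prec1,\qquad|\nabla\log\pi|\prec W .
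\]
\item[(H2)] \emph{Slow variation.} The first $m$ components of $b^*$ do not depend on $t$, and
\[
|\dot Q|+|\nabla\dot A|+|\dot b^*|+|\nabla\dot b^*|+|\cR|+|\nabla\cR|\prec\eps W,\qquad |\dot\cR|+|\nabla\dot\cR|\prec\eps^2W.
\]
\item[(H3)] \emph{Poincar\'e inequality.} $\operatorname{Var}_\pi(\phi)\prec\rho^{-1}\|\nabla\phi\|^2$ for $\phi\in H^1(\pi)$.
\item[(H4)] \emph{Hessian condition on the kernel.} There are $M(t)$ and $\lambda(t)>0$, with $|M|+|M^{-1}|+\lambda^{-1}\prec1$ and $|\dot M|\prec\eps$, such that $\mathfrak R_M(\xi)\ge\lambda|\xi|^2$ for all $x$ and all $\xi\in\ker a^\ts$.
\end{itemize}

\begin{remark}
If $m=0$, then (H4) holds trivially with $M=\mathbb I$. If $a,z$ do not depend on $x$ and $M=aa^\ts+zz^\ts$, then $\mathfrak R_M$ is the Hessian matrix of \cite{FZL}, whose condition concerns all $\xi\in\R^d$. Here $M$ need not be related to $z$.
\end{remark}

Choose $\mu\in(0,\alpha]$ such that $\sigma=t^{-\mu}$ satisfies
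\begin{equation}\label{speed}
\mathsf s_1\prec\sigma,\qquad \mathsf s_2\prec\eps\sigma .
\end{equation}
Since $\ddot\pi/\pi=\dot\cR+\cR^2$, (H2) and (H3) show that $\mu=\alpha-\nu/2$ is always allowed. For fixed $t$, let $\mathsf P_\tau=e^{\tau L^*}$ be the Markov semigroup with frozen coefficients. The \emph{corrector} is
\[
\psi=-\int_0^\infty\mathsf P_\tau\cR\,d\tau,\qquad\text{which solves}\quad L^*\psi=\cR .
\]
Its energy is
\[
\mathrm F_{a,z}(t)=\int\big\la\nabla\psi,(aa^\ts+zz^\ts)\nabla\psi\big\ra\,d\pi .
\]

\begin{theorem}[Sharp Fisher decay]\label{thm:main}
Assume \textup{(H1)--(H4)} and \eqref{speed}, and let $p$ be admissible. Then $\mathsf s_1^2\prec\mathrm F_{a,z}\prec\sigma^2$, and
\begin{equation}\label{score}
\|\nabla u-\nabla\psi\|+\|h^{-1/2}\nabla h-\nabla\psi\|\prec\eta\sigma .
\end{equation}
In particular $\mathrm I_{a,z}\prec t^{-2\mu}$. If $\mathsf s_1=t^{-\mu+o(1)}$, then
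\begin{equation}\label{equiv}
\mathrm I_{a,z}(t)=\Big(1+O\big(t^{-(\alpha-\nu)+o(1)}\big)\Big)\mathrm F_{a,z}(t)=t^{-2\mu+o(1)} .
\end{equation}
\end{theorem}

The theorem follows from three propositions, proved below under the same assumptions.

\begin{proposition}\label{prop:corr}
For large $t$ the integral defining $\psi$ converges in $H^1(\pi)$, and
\begin{equation}\label{weak}
\int\phi\,\cR\,d\pi=-\int\la\nabla\phi,Q\nabla\psi\ra\,d\pi,\qquad\phi\in H^1(\pi).
\end{equation}
Moreover $\mathsf s_1\prec\|\nabla\psi\|\prec\sigma$, and each $\phi\in\{\psi,u,u-\psi\}$ satisfies
\begin{equation}\label{resolvent}
\|\nabla\phi\|^2\prec\Big|\int\phi\,L^*\phi\,d\pi\Big|+\|\nabla L^*\phi\|^2 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:rough}
For every $q<\infty$ we have $\|u\|_q+\|\nabla u\|_q\prec\eta$. Also $\int|\nabla h|^4h^{-2}d\pi=O(t)$.
\end{proposition}

\begin{proposition}\label{prop:time}
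We have $\|u\|+\|\nabla u\|\prec\rho^{-1/2}\sigma$ and $\|\dot u\|+\|\nabla\dot u\|\prec\rho^{-1/2}\eps\sigma$.
\end{proposition}

We call a function $\chi(t,x)$ \emph{moderate} if $\|\chi\|_q\prec1$ for every $q<\infty$. Products of moderate functions are moderate. By (H1), so are $W$ and $e^{\theta(t)W}$ when $\theta(t)\to0$. Splitting the integral at $|\chi|=t^\delta$ gives, for moderate $\chi$,
\begin{equation}\label{moderate}
\|\chi F\|_1\prec\|F\|_1+t^{-N}\|F\|,\qquad\text{hence}\qquad \|\chi F\|\prec\|F\|+t^{-N}\|F\|_4 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{FP}, $L^*(u-\psi)=g$, where $g=\dot u+\cR u$ has mean zero. Propositions \ref{prop:rough} and \ref{prop:time}, together with \eqref{moderate}, give
\begin{equation}\label{residual}
\|g\|+\|\nabla g\|\prec\rho^{-1/2}\eps\sigma .
\end{equation}
By \eqref{resolvent} and (H3),
\[
\|\nabla(u-\psi)\|\prec\rho^{-1/2}\|g\|+\|\nabla g\|\prec\eta\sigma .
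\]
In particular $\|\nabla u\|\prec\sigma$.

It remains to bound $(h^{-1/2}-1)\nabla h$. On $\{h\ge1/2\}$ we have $|h^{-1/2}-1|\le|u|$. Since $u/\eta$ is moderate, \eqref{moderate} gives $\|u\nabla u\|\prec\eta\sigma$. On the complement, Proposition \ref{prop:rough} with large $q$ gives
\[
\int_{\{h<1/2\}}\frac{|\nabla h|^2}{h}\,d\pi\le\Big(\int\frac{|\nabla h|^4}{h^2}\,d\pi\Big)^{1/2}(2\|u\|_q)^{q/2}\prec t^{-N}.
\]
This proves \eqref{score}. The triangle inequality now yields $|\mathrm I_{a,z}^{1/2}-\mathrm F_{a,z}^{1/2}|\prec\eta\sigma$. The other claims follow from $\mathsf s_1\prec\|\nabla\psi\|\prec\sigma$.
\end{proof}

\subsection{Gamma calculus}
For the rest of this section, fix $0<\delta<(\alpha-\nu)/8$ and put $K=t^\delta$. Thus $K^8\eta\to0$. All inequalities are asserted for large $t$, when any fixed positive power of $K$ dominates the factors that are $\prec1$. If $F\prec K^jF'$ for all small $\delta$, with $F,F',j$ independent of $\delta$, then $F\prec F'$. Define
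\begin{gather*}
\Gamma(\phi,f)=\la\nabla\phi,A\nabla f\ra,\qquad \cH(\phi)=\operatorname{tr}(A\nabla^2\phi\,M\nabla^2\phi),\\
G(\phi,f)=K\phi f+\la\nabla\phi,M\nabla f\ra .
\end{gather*}
We abbreviate $\Gamma(\phi)=\Gamma(\phi,\phi)$ and $G(\phi)=G(\phi,\phi)$. By (H1), $|\nabla_v\nabla\phi|^2\prec\cH(\phi)$ and $\omega\prec1$.

\begin{lemma}
For smooth $\phi(t,x)$,
\begin{align}
\tfrac12\cD|\nabla\phi|_M^2&\le-\tfrac34\cH(\phi)-K^{-1}|\nabla\phi|_M^2+K\Gamma(\phi)+\la M\nabla\phi,\nabla\cD\phi\ra,\label{B1}\\
\tfrac12\cD G(\phi)&\le-\tfrac34\cH(\phi)-K^{-1}|\nabla\phi|_M^2+\eps G(\phi)+G(\phi,\cD\phi).\label{B2}
\end{align}
At a fixed time, if $\phi$ and its derivatives are $O(e^{cW/4})$, then
\begin{equation}\label{B3}
K^{-1}\int|\nabla\phi|_M^2\,d\pi\le-\int G(\phi,L^*\phi)\,d\pi .
\end{equation}
\end{lemma}
\begin{proof}
Commuting $\nabla$ with $L^*$ gives
\begin{align*}
\tfrac12\cD|\nabla\phi|_M^2={}&-\cH(\phi)+\la M\nabla\phi,\nabla A:\nabla^2\phi+\nabla b^*\nabla\phi\ra\\
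&+\tfrac12\la\nabla\phi,\dot M\nabla\phi\ra+\la M\nabla\phi,\nabla\cD\phi\ra .
\end{align*}
The term with $\nabla A$ is at most $\frac14\cH(\phi)+\omega^2|\nabla\phi|_M^2$. So the first line on the right is at most $-\frac34\cH(\phi)-\mathfrak R_M(\nabla\phi)$. The form $\mathfrak R_M$ has norm $\prec1$, and $\ker a^\ts=\{\xi_v=0\}$. By (H4) and Young's inequality,
\[
\mathfrak R_M(\xi)\ge\tfrac\lambda2|\xi|^2-t^{o(1)}|\xi_v|^2\ge2K^{-1}|\xi|_M^2-K\la\xi,A\xi\ra .
\]
Since $|\dot M|\prec\eps$, this proves \eqref{B1}. For \eqref{B2}, use in addition $\frac12\cD\phi^2=-\Gamma(\phi)+\phi\cD\phi$ and $\dot K\le\eps K$. The same computation with $\phi,K,M$ frozen, integrated against $\pi$, gives \eqref{B3}.
\end{proof}

\begin{lemma}
If $k\ge1$ is odd and $\phi\in W^{1,2k}(\pi)$ has mean zero, then
\begin{equation}\label{Pk}
\int G(\phi)^k\,d\pi\le K^2\rho^{-1}\int G(\phi)^{k-1}|\nabla\phi|_M^2\,d\pi .
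\end{equation}
\end{lemma}
\begin{proof}
Define $s\in\R$ by $s^k=\int\phi^kd\pi$. Since $\phi$ has mean zero, $\|\phi\|_{2k}\le2\|\phi-s\|_{2k}$. Also $|\phi-s|^k\le2^{k-1}|\phi^k-s^k|$. Applying (H3) to $\phi^k$ gives $\int\phi^{2k}d\pi\prec\rho^{-1}\int\phi^{2k-2}|\nabla\phi|^2d\pi$. Now use $G^k\le2^k(K^k\phi^{2k}+|\nabla\phi|_M^{2k})$.
\end{proof}

The potential $\cR$ is unbounded. We absorb it with the moderate weight $w=e^{\theta W}$, where $\theta=K^2\eps\le\rho$. Note that
\begin{equation}\label{w}
1\le w\le1+\theta Ww .
\end{equation}

\begin{lemma}\label{lem:w}
Let $F\ge0$ and its derivatives be $O(e^{cW/2})$, locally uniformly in $t$. If $\cD F\le K\eps WF+S$, then
\[
\frac d{dt}\int Fw\,d\pi\le\int\big(S+K^3\eps F-K\eps WF\big)w\,d\pi .
\]
\end{lemma}
\begin{proof}
For a weight $\chi$, integration by parts gives
\begin{equation}\label{ibp}
\frac d{dt}\int F\chi\,d\pi=\int\big[\chi\,\cD F+F(L\chi+\dot\chi+\cR\chi)\big]d\pi .
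\end{equation}
We have $\dot w\le0$ and $\cR\le K\eps W$. Since $\Gamma(W)\prec W$, we also have $Lw=\theta(LW+\theta\Gamma(W))w\le\theta(c^{-1}-cW/2)w$. Insert these bounds in \eqref{ibp}.
\end{proof}

For a function $S(t)\ge0$, write $[S](t)=\rho(t)\int_t^{t+1/\rho(t)}S(s)\,ds$ for its average over one relaxation time.

\begin{lemma}\label{lem:gr}
Let $\nu\le\nu'<1$ and $c'>0$. If $Y\ge0$ satisfies $Y'\le-c't^{-\nu'}Y+S$ for large $t$, and $[S]\prec t^{-j}$, then $Y\prec t^{\nu'-j}$.
\end{lemma}
\begin{proof}
In Duhamel's formula, the initial value and the times before $t/2$ contribute $O(t^{-N})$. Cover $[t/2,t]$ by consecutive intervals $[s,s+1/\rho(s)]$. The $i$-th interval from the right contributes at most $t^{\nu-j+o(1)}\exp(-c''it^{\nu-\nu'})$, for some $c''>0$. Sum over $i$.
\end{proof}

\subsection{The corrector}
\begin{proof}[Proof of Proposition \ref{prop:corr}]
Fix $t$. The coefficients $a,b^*$ have bounded derivatives. Hence $\mathsf P_\tau$ preserves smooth functions with polynomially bounded derivatives, and it leaves $\pi$ invariant. Since $\cR$ has mean zero, \eqref{B3} and \eqref{Pk} give
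\[
\frac d{d\tau}\int G(\mathsf P_\tau\cR)\,d\pi\le-2K^{-3}\rho\int G(\mathsf P_\tau\cR)\,d\pi .
\]
So $\psi_T=-\int_0^T\mathsf P_\tau\cR\,d\tau$ converges in $H^1(\pi)$, and $L^*\psi_T=\cR-\mathsf P_T\cR\to\cR$ in $H^1(\pi)$. This gives \eqref{weak}. It also extends \eqref{B3} to $\psi$ and $u-\psi$. Inequality \eqref{resolvent} follows from \eqref{B3} and Young's inequality, since $\delta$ is arbitrary.

By \eqref{weak}, $\mathsf s_1\prec\|\nabla\psi\|$. By \eqref{resolvent}, $\|\nabla\psi\|^2\prec\mathsf s_1\|\nabla\psi\|+\eps^2$. As $\eps\le\sigma$, we get $\|\nabla\psi\|\prec\sigma$.
\end{proof}

\subsection{Dissipation of higher moments}
From now on, $P=|\nabla u|_M^2$.

\begin{proof}[Proof of Proposition \ref{prop:rough}]
\emph{Step 1.} Write $G=G(u)$. By \eqref{FP},
\[
G(u,\cD u)=-\cR G-u\la M\nabla u,\nabla\cR\ra-G(u,\cR),
\]
so $|G(u,\cD u)|\prec\eps W(G+K^{1/2}G^{1/2})$. For odd $k$, convexity and \eqref{B2} give
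\[
\cD G^k\le kG^{k-1}\cD G\le-K^{-1}G^{k-1}P+K\eps W(G^k+G^{k-1/2}).
\]
Put
\[
Y=\int G^kw\,d\pi,\qquad \mathsf D=\int(K^{-1}G^{k-1}P+K\eps WG^k)w\,d\pi .
\]
Lemma \ref{lem:w} and H\"older's inequality yield $Y'\le-\mathsf D+K^3\eps Y+K^2\eps Y^{1-1/(2k)}$. By \eqref{w} and \eqref{Pk}, $Y\le K^3\rho^{-1}\mathsf D$. Young's inequality then gives
\[
Y'\le K^{-3}\rho\Big(-\tfrac12Y+O\big((K^5\eta)^{2k}\big)\Big).
\]
By Lemma \ref{lem:gr}, $Y\prec(K^5\eta)^{2k}$. This proves the first claim.

\emph{Step 2.} Let $f=h+\varsigma$ with a constant $\varsigma>0$, and put $\Psi=P^2/f^2$. The chain rule gives
\[
f^2\cD\Psi=2P\cD P-\frac{2P^2}f\cD h-2\Gamma(P)+\frac{8P}f\Gamma(P,h)-\frac{6P^2}{f^2}\Gamma(h).
\]
Insert \eqref{B1}, and use the Cauchy--Schwarz bound $\Gamma(P)\le4P\cH(h)$. With $X=\Gamma(P)^{1/2}$ and $Z=P\,\Gamma(h)^{1/2}/f$, we obtain
\begin{align*}
f^2\cD\Psi\le{}&-\tfrac{11}4X^2+8XZ-6Z^2+4KZf\,\Gamma(h)^{1/2}\\
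&-4K^{-1}P^2+6|\cR|P^2+4fP^{3/2}|\nabla\cR|_M .
\end{align*}
The first three terms sum to at most $-\frac2{11}Z^2$. Hence the first line is at most $22K^2f^2\Gamma(h)$. Since $2P^{3/2}/f\le\Psi+P$, it follows that
\[
\cD\Psi\le K\eps W\Psi-4K^{-1}\Psi+K^3WP .
\]
Lemma \ref{lem:w} and Step 1 give $\frac d{dt}\int\Psi w\,d\pi\le K^4\eta^2\le1$ after a time $t_1$ independent of $\varsigma$. Taylor's formula for the nonnegative function $h$ gives $|\nabla h(x)|^2\le O(1)\,h(x)\|h\|_{C^2(B(x,1))}$. By admissibility, $\int\Psi w\,d\pi$ is therefore bounded at time $t_1$ uniformly in $\varsigma$, provided $t_1$ is large. Let $\varsigma\to0$.
\end{proof}

\subsection{Dissipation of the time derivative}
Let $\chi=W^4e^{\sqrt\eps\,W}$. Then $W^4w\le\chi$, and $\chi$, $\dot\chi$, $L\chi$ are moderate. Define
\[
\cN(t)=\int\big(|\nabla u|^2+|\nabla_v\nabla u|^2\big)\chi\,d\pi .
\]
We first obtain the correct order $\sigma^2$ on average in time.

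\begin{lemma}\label{lem:av}
We have $\|u\|+\|\nabla u\|\prec\rho^{-1/2}\sigma$ and $[\cN]\prec\sigma^2$.
\end{lemma}
\begin{proof}
Let $Y=\int G(u)\,d\pi$. By \eqref{speed} and (H2), $|\int G(u,\cR)\,d\pi|\prec K\sigma\|\nabla u\|$. By \eqref{moderate} and Proposition \ref{prop:rough}, $\int WG(u)\,d\pi\prec Y+t^{-N}$. Integrating \eqref{B2} therefore gives
\[
\tfrac12Y'\le-K^{-1}\int P\,d\pi+t^{o(1)}\big(\eps Y+t^{-N}+K\sigma\|\nabla u\|\big).
\]
By \eqref{Pk} with $k=1$ and Young's inequality,
\[
Y'\le-K^{-1}\int P\,d\pi+K^4\sigma^2\le-K^{-3}\rho Y+K^4\sigma^2 .
\]
Lemma \ref{lem:gr} yields $Y\prec K^7\rho^{-1}\sigma^2$, which is the first claim. Integrating the first of the two inequalities over $[t,t+1/\rho]$ gives $[\|\nabla u\|^2]\prec\sigma^2$.

Next apply \eqref{ibp} to $F=P$. Using \eqref{B1}, \eqref{moderate} and $\|\chi\nabla(\cR h)\|\prec\eps$, we get
\[
\frac d{dt}\int P\chi\,d\pi\le-\int\cH(u)\chi\,d\pi+K^2\big(\|\nabla u\|^2+\eps^2\big).
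\]
Moreover $\int P\chi\,d\pi\prec\|\nabla u\|^2+t^{-N}\prec\rho^{-1}\sigma^2$. Integration over $[t,t+1/\rho]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Only the bound on $\dot u$ remains. Differentiate in $t$ both \eqref{FP} and its divergence form $\partial_t(\pi h)=\nabla\cdot(\pi Q\nabla u)$. This gives two expressions for the same quantity,
\[
\cD\dot u=-\cR\dot u+S_1=-2\cR\dot u+S_0,
\]
where
\[
S_1=\dot A:\nabla^2u+\la\dot b^*,\nabla u\ra-\dot\cR h,\qquad \pi S_0=\nabla\cdot\big(\partial_t(\pi Q)\nabla u\big)-\ddot\pi h .
\]
We use $S_0$ in the zeroth-order part of $G(\dot u,\cD\dot u)$ and $S_1$ in the gradient part. Then \eqref{B2} gives
\begin{equation}\label{dotG}
\cD G(\dot u)\le K\eps WG(\dot u)-\cH(\dot u)-K^{-1}|\nabla\dot u|_M^2+2K\dot uS_0+2\la M\nabla\dot u,\nabla S_1\ra .
\end{equation}
Set $Y=\int G(\dot u)w\,d\pi$ and
\begin{align*}
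\Lambda^2&=\int\big(\rho\dot u^2+|\nabla\dot u|^2+|\nabla_v\nabla\dot u|^2\big)w\,d\pi,\\
\mathsf D&=\int\big(\cH(\dot u)+K^{-1}|\nabla\dot u|_M^2+K\eps WG(\dot u)\big)w\,d\pi .
\end{align*}

\emph{Step 1: coercivity.} By Lemma \ref{lem:av}, $|\int\dot u\,d\pi|=|\int\cR u\,d\pi|\prec\rho^{-1/2}\eps\sigma$. So (H3) gives $\rho\|\dot u\|^2\prec\|\nabla\dot u\|^2+\eps^2\sigma^2$. Together with \eqref{w}, this shows that
\begin{equation}\label{coer}
K^{-1}\rho Y\le\Lambda^2\le K^2(\mathsf D+\eps^2\sigma^2).
\end{equation}

\emph{Step 2: the source $S_0$.} We have $|\partial_t(\pi Q)|\prec\eps W\pi$. Since $\theta\le\rho^{1/2}$, we also have $|\nabla(\dot uw)|\prec(|\nabla\dot u|+\rho^{1/2}|\dot u|)Ww$. After one integration by parts, the divergence term contributes $\prec\eps\Lambda\cN^{1/2}$ to $|\int\dot uS_0w\,d\pi|$. In the other term, write $hw=1+(w-1)+uw$. Using \eqref{speed}, \eqref{w}, \eqref{moderate} and $|\ddot\pi|\prec\eps^2W^2\pi$, we find
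\begin{align*}
\Big|\int\dot u\,\ddot\pi\,dx\Big|&\le\mathsf s_2\|\nabla\dot u\|\prec\eps\sigma\Lambda,\\
\Big|\int\dot u(w-1)\ddot\pi\,dx\Big|&\prec\eps^2\theta\rho^{-1/2}\Lambda\le\eps\sigma\Lambda,\\
\Big|\int\dot u\,uw\,\ddot\pi\,dx\Big|&\prec\eps^2\cdot\rho^{-1/2}\Lambda\cdot\rho^{-1/2}\sigma\le\eps\sigma\Lambda .
\end{align*}

\emph{Step 3: the source $S_1$.} We have
\[
\nabla S_1=\sum_{i,j}\dot A_{ij}\partial_i\partial_j\nabla u+\big(\nabla\dot A:\nabla^2u+\nabla^2u\,\dot b^*+\nabla\dot b^*\nabla u\big)-\nabla(\dot\cR h).
\]
Only $v$-indices occur in $\dot A$ and $\dot b^*$. So the bracket has size $\prec\eps W(|\nabla u|+|\nabla_v\nabla u|)$. The last term has norm $\prec\eps^2$ in $L^2(w\,d\pi)$, by Proposition \ref{prop:rough}. In the first term we integrate by parts in $x_i$, which is a $v$-variable. Since $|\partial_i(\dot A_{ij}w\pi)|\prec\eps W^2w\pi$, that term contributes
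\[
\prec\eps\int\big(|\nabla_v\nabla\dot u|+|\nabla\dot u|\big)|\nabla_v\nabla u|\,W^2w\,d\pi .
\]
Altogether, $|\int\la M\nabla\dot u,\nabla S_1\ra w\,d\pi|\prec\eps\Lambda(\cN^{1/2}+\sigma)$.

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:w} to \eqref{dotG}, and then use \eqref{coer} and Young's inequality:
\begin{align*}
Y'&\le-\mathsf D+K^3\eps Y+K^2\eps\Lambda(\cN^{1/2}+\sigma)\\
&\le-\tfrac12K^{-3}\rho Y+K^7\eps^2(\cN+\sigma^2).
\end{align*}
Lemmas \ref{lem:gr} and \ref{lem:av} give $Y\prec K^{10}\rho^{-1}\eps^2\sigma^2$. Since $\|\dot u\|^2+\|\nabla\dot u\|^2\prec Y$ and $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{Example I: reversible and non-reversible annealing}\label{sec4}
We call a smooth function $U$ a \emph{landscape} if its derivatives of order at least two are bounded, $\la x,\nabla U\ra\ge c|x|^2-c^{-1}$ for some $c>0$, and $U(0)=0<U(x)$ for $x\ne0$. Its critical points may be degenerate. Define $\ell,E_*,D_*$ for $U$ as in \eqref{depths}. The function $\ell\ge U$ is continuous, and radial paths show that $\ell=U$ outside a ball. Both suprema are therefore attained, and $0\le D_*<E_*$ unless $E_*=0$. Let
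\begin{equation}\label{gibbs}
\pi=\frac{e^{-U/\beta(t)}}{Z(t)},\quad\beta(t)=\frac C{\log t},\qquad\text{so that}\quad\cR=-\frac{U-\int U\,d\pi}{Ct}.
\end{equation}
We have $Z=t^{o(1)}$, $\int U\,d\pi\to0$ and $\int e^{|x|^2}d\pi\prec1$. The bounds on $\cR$ and $\dot\cR$ in (H2) hold with $\alpha=1$. Integration by parts gives
\begin{equation}\label{virial}
\operatorname{Cov}_\pi(\la x,\nabla U\ra,\phi)=\beta\int\la x,\nabla\phi\ra\,d\pi,\qquad\operatorname{Cov}_\pi(\la x,\nabla U\ra,U)=d\beta^2 .
\end{equation}

\subsection{Convergence analysis}
The first inequality below is classical \cite{HKS,Miclo}. We derive it together with the others from a weighted version.

\begin{lemma}\label{lem:land}
For $\phi\in H^1(\pi)$ with mean zero,
\[
\|\phi\|\prec t^{E_*/2C}\|\nabla\phi\|,\qquad\|\phi\|_1\prec t^{D_*/2C}\|\nabla\phi\| .
\]
Moreover $\mathsf s_1=t^{-1+D_*/2C+o(1)}$ and $\mathsf s_2\prec t^{-2+D_*/2C}$.
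\end{lemma}
\begin{proof}
Fix $\delta>0$ and a ball $B_*$ around $0$ with closure in $\{U<\delta\}$. Let $\phi_*$ be the Lebesgue average of $\phi$ on $B_*$. We claim that, for small $\beta$,
\begin{equation}\label{wP}
\int(\phi-\phi_*)^2e^{-\ell/\beta}dx\le c_\delta\,e^{2\delta/\beta}\int|\nabla\phi|^2e^{-U/\beta}dx .
\end{equation}
Each point $x$ lies, together with $B_*$, in a smooth bounded connected domain inside $\{U<\ell(x)+\delta\}$. Also $\ell>\ell(x)-\delta$ near $x$. The unweighted Poincar\'e inequality on this domain gives \eqref{wP} with the left side restricted to a neighbourhood of $x$. By compactness, \eqref{wP} holds with the left side restricted to any fixed ball.

If $f$ vanishes on a large ball $\{|x|\le R\}$, the identity
\[
\int f^2\big(\la x,\nabla U\ra-\beta d\big)\,d\pi=2\beta\int f\la x,\nabla f\ra\,d\pi
\]
and a truncation give $\|f\|\le\|\nabla f\|$ for small $\beta$. Apply this to $\phi-\phi_*$ times a cutoff that equals $1$ for $|x|\ge R+1$. Since $\ell=U$ for $|x|\ge R$, the cutoff error is controlled by the estimate on balls. This proves \eqref{wP}.

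The $L^2$ inequality follows from \eqref{wP} and $\ell\le U+E_*$. The $L^1$ inequality follows from \eqref{wP}, the Cauchy--Schwarz inequality and $\int e^{(\ell-2U)/\beta}dx=O(e^{D_*/\beta})$. The functions $t^j\partial_t^j\pi/\pi$ are moderate and have mean zero. So \eqref{moderate} gives $\mathsf s_j\prec t^{-j+D_*/2C}$.

For the lower bound when $D_*=0$, test with $\la x,\nabla U\ra$ and use \eqref{virial}. When $D_*>0$, let $x_1$ attain $D_*$, and let $\Omega$ be the component of $\{U<\ell(x_1)\}$ that contains $x_1$. The origin lies in another component, so $\inf_\Omega U>0$. For small $\delta$, take $\phi=\mathbf 1_\Omega\,\zeta(U)$. Here $\zeta\ge0$ is smooth, equals $1$ below $\ell(x_1)-2\delta$, and vanishes above $\ell(x_1)-\delta$. Then
\[
\operatorname{Cov}_\pi(U,\phi)\ge\Big(\inf_\Omega U-o(1)\Big)\int\phi\,d\pi\ge t^{-U(x_1)/C-o(1)},
\]
while $\|\nabla\phi\|^2\prec t^{-(\ell(x_1)-2\delta)/C}$. Take the quotient and let $\delta\to0$.
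\end{proof}

\begin{proposition}\label{prop:rates}
Let $\pi$ be given by \eqref{gibbs} with $C>E_*$. Assume \textup{(H1)}, \textup{(H2)} and \textup{(H4)} with $\alpha=1$, and let $p$ be admissible. Then \eqref{rates} holds, and
\[
\frac{\mathrm I_{a,z}}{\mathrm F_{a,z}}=1+O\big(t^{-1+E_*/C+o(1)}\big),\qquad \mathrm D_{\mathrm{KL}}(p\|\pi)\prec t^{-2+(E_*+D_*)/C}.
\]
\end{proposition}
\begin{proof}
By Lemma \ref{lem:land}, \eqref{equiv} holds with $\nu=E_*/C$ and $\mu=1-D_*/2C$. Also $\|\nabla u\|=t^{o(1)}\sigma$ by \eqref{score}. The KL bound follows from $\mathrm D_{\mathrm{KL}}\le\|u\|^2$ and Proposition \ref{prop:time}. Lemma \ref{lem:land} gives $\|u\|_1\prec t^{-1+D_*/C}=t\sigma^2$.

For the reverse bound, recall that $L^*u=\cR+g$, with $g$ as in \eqref{residual}. Applying \eqref{resolvent} to $u$, and then \eqref{moderate}, we get
\[
\sigma^2\prec t^{-1}\|u\|_1+\eta\sigma^2+t^{-2}.
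\]
If $D_*>0$, the last two terms are smaller than $\sigma^2$ by a power of $t$, so $t\sigma^2\prec\|u\|_1$. If $D_*=0$, let $\phi=\la x,\nabla U\ra$. By \eqref{virial} and \eqref{residual},
\[
\int u\,L\phi\,d\pi=\int(\cR+g)\phi\,d\pi=-\frac{d\beta^2}{Ct}+O(t^{-3/2}).
\]
Since $L\phi$ is moderate, \eqref{moderate} gives $t^{-1}\prec\|u\|_1$.
\end{proof}

\subsection{Time dependent Langevin dynamics}
Let $V$ be a landscape. Let $\mathsf Q(t,x)=\mathsf A+\mathsf J$ be smooth, with $\mathsf A$ symmetric and uniformly positive definite, and $\mathsf J$ antisymmetric. Assume that $\mathsf Q$ is independent of $x$ outside a fixed ball, and that $\nabla^j\mathsf Q=O(1)$ and $\nabla^j\dot{\mathsf Q}=O(1/t)$ for each $j\ge0$. Consider
\begin{equation}\label{over}
dX_t=\big(-\mathsf Q\nabla V+\beta\,\nabla\cdot\mathsf Q\big)dt+\sqrt{2\beta}\,\mathsf A^{1/2}dB_t ,
\end{equation}
where $(\nabla\cdot\mathsf Q)_j=\sum_i\partial_i\mathsf Q_{ji}$. We call an initial density \emph{regular} if it is $O(e^{-c|x|^2})$ for some $c>0$ and has bounded derivatives of all orders. Gaussian densities and smooth compactly supported densities are regular.

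\begin{theorem}\label{thm:over}
For every $C>E_*$ and every regular initial density, the solution of \eqref{over} satisfies the conclusions of Proposition \ref{prop:rates} with $U=V$. In particular, \eqref{rates} holds.
\end{theorem}
\begin{proof}
Here $m=0$, so (H4) holds. We have $Q=\beta\mathsf Q$ and $b^*=-\mathsf Q^\ts\nabla V+\beta\nabla\cdot\mathsf Q^\ts$. For $W=1+V$,
\[
LW=-\la\nabla V,\mathsf A\nabla V\ra+O(1)\le c^{-1}-cW
\]
with some $c>0$. The other bounds in (H1) and (H2) follow from $\beta^{\pm1}\prec1$, $\dot\beta=O(1/t)$ and the assumptions on $\mathsf Q$. Admissibility is proved in the appendix.
\end{proof}

In the strongly convex case, where \cite{FZL} obtains $O(1/t)$, we can also identify the constant. Since $m=0$, we drop $z$ from the notation.

\begin{corollary}
Let $V$ be a strongly convex landscape, and let $dX_t=-\nabla V(X_t)\,dt+\sqrt{2\beta}\,dB_t$ start from a regular density. For every $C>0$,
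\[
\lim_{t\to\infty}(t\log t)^2\,\mathrm I_a(t)=\tfrac14\operatorname{tr}\big(\nabla^2V(0)^{-1}\big).
\]
\end{corollary}
\begin{proof}
Here $E_*=0$ and $Q=\beta\mathbb I$. By \eqref{weak}, $\mathsf s_1=\beta\|\nabla\psi\|$, so $\mathrm I_a\sim\mathrm F_a=\mathsf s_1^2/\beta$. Write $V=\frac12\la x,\nabla V\ra+f$, where $f=O(|x|^3)$. Then $\|f\|=O(\beta^{3/2})$. By strong convexity, the Poincar\'e constant of $\pi$ is $O(\beta)$. Hence $|\operatorname{Cov}_\pi(f,\phi)|\le O(\beta^2)\|\nabla\phi\|$, and \eqref{virial} gives
\[
Ct\,\mathsf s_1=\frac\beta2\Big(\int|x|^2d\pi\Big)^{1/2}+O(\beta^2).
\]
Finally, Laplace's method gives $\int|x|^2d\pi\sim\beta\operatorname{tr}(\nabla^2V(0)^{-1})$.
\end{proof}

\section{Example II: underdamped Langevin dynamics}\label{sec5}
Let $m=n$, and let $V$ be a landscape on $\R^n$. Let $r(t)$ be smooth and lie between two positive constants, with $\dot r=O(1/t)$. Consider
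\begin{equation}\label{under}
dy_t=v_t\,dt,\qquad dv_t=-\big(\nabla V(y_t)+r(t)v_t\big)dt+\sqrt{2\beta(t)r(t)}\,dB_t .
\end{equation}
The energy $U=V(y)+|v|^2/2$ is a landscape, and $\ell_U(y,v)=\max\{\ell_V(y),U(y,v)\}$. Hence $U$ and $V$ have the same constants $E_*$ and $D_*$.

\begin{theorem}\label{thm:under}
For every $C>E_*$ and every regular initial density, the solution of \eqref{under} satisfies the conclusions of Proposition \ref{prop:rates}. In particular, \eqref{rates} holds.
\end{theorem}
\begin{proof}
Take
\[
Q=\beta\begin{pmatrix}0&-\mathbb I\\\mathbb I&r\mathbb I\end{pmatrix},\qquad M=\begin{pmatrix}2\mathbb I&\mathbb I\\\mathbb I&2\mathbb I\end{pmatrix}.
\]
Then $b^*=(-v,\nabla V-rv)$ and $\omega=0$. For $\xi=(\xi_y,0)$ we have $\nabla b^*\xi=(0,-\xi_y)$, so $\mathfrak R_M(\xi)=|\xi_y|^2$. Thus (H4) holds whatever the sign of $\nabla^2V$.

Let $W=U+\iota\la y,v\ra+c_0$, with $\iota>0$ small and $c_0$ large. Then
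\[
LW=-(r-\iota)|v|^2-\iota\la y,\nabla V\ra-\iota r\la y,v\ra+n\beta r\le c^{-1}-cW
\]
for some $c>0$. The remaining parts of (H1) and (H2) are read off from $Q$ and $b^*$. Admissibility is proved in the appendix.
\end{proof}

\section{Discussion}
For slowly varying SDEs, Theorem \ref{thm:main} reduces the Fisher information to a stationary Poisson equation, and its exponent to the Wasserstein speed of the reference. In annealing with $C>E_*$, the exponent is governed by $D_*$. Irreversible drift and momentum of the kinds considered here change only the subpolynomial factor.

Theorem \ref{thm:main} does not contain the theorem of \cite{FZL} as a special case. The latter is a finite-time inequality. It does not require slow variation, a bounded $\nabla b^*$, fixed noise directions, or $\nabla\cdot(\pi\gamma)=0$. We do not claim that the KL bound in Proposition \ref{prop:rates} is sharp, and the case $C=E_*$ is not treated.

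\section*{Appendix}
\begin{lemma}
Solutions of \eqref{over} and \eqref{under} with regular initial density are admissible.
\end{lemma}
\begin{proof}
Write the Fokker--Planck equation for $p$ in non-divergence form. Its drift has bounded derivatives of positive order, and its zeroth-order coefficient is bounded with all derivatives. By the Feynman--Kac formula, all $x$-derivatives of $p$ are bounded, locally uniformly in $t$. The same formula shows that $p$ stays below any nonnegative supersolution that dominates it initially.

We look for supersolutions of $\partial_th=L^*h-\cR h$ of the form $e^{\Theta+c_1t}$, where $\Theta=\theta(t)U-\iota\la y,v\ra$ and $0\le\theta\le1/\beta$. For \eqref{over} the term with $\iota$ is omitted. Since $-\cR\le U/(Ct)$, it suffices that
\begin{equation}\label{super}
\dot\theta U+c_1\ge L^*\Theta+\Gamma(\Theta)+U/(Ct).
\end{equation}
Up to a bounded term, $L^*\Theta+\Gamma(\Theta)$ equals $-\theta(1-\theta\beta)\la\nabla V,\mathsf A\nabla V\ra$ for \eqref{over}. For \eqref{under}, it equals, again up to a bounded term,
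\[
-\big(\theta(1-\theta\beta)r-\iota\big)|v|^2-\iota\la y,\nabla V\ra+\iota r(1-2\theta\beta)\la y,v\ra+\iota^2\beta r|y|^2 .
\]

Let $\theta_0>0$ be so small that $p(t_0,\cdot)=O(e^{-2\theta_0U})$ and $2\theta_0\le1/\beta(t_0)$. The choice $\iota=0$, $\theta=1/\beta-2\theta_0$ satisfies \eqref{super}. So $h=O(e^{(1/\beta-2\theta_0)U})$ at every time.

For $\theta_0\le\theta\le1/\beta-\theta_0$ we have $\theta(1-\theta\beta)\ge\theta_0/2$. Hence there are $\iota,c_1,c_2>0$, independent of $t$ and of $\theta$ in this range, such that
\[
L^*\Theta+\Gamma(\Theta)\le c_1-2c_2U,\qquad|\iota\la y,v\ra|\le\theta_0U+c_1 .
\]
Choose $T\ge t_0$ with $1/(CT)\le c_2$. For $t\ge T$ put
\[
\theta(t)=\max\big\{\theta_0,\ 1/\beta(T)-\theta_0-c_2(t-T)\big\}.
\]
Then \eqref{super} holds, and $h=O(e^\Theta)$ at time $T$. After a finite time, therefore, $h=O(e^{2\theta_0U})$ locally uniformly in $t$.

Since all derivatives of $p$ are bounded, interpolation on unit balls gives $|\nabla^jp(x)|\le O(1)\sup_{B(x,1)}p^{1-\delta}$ for every $j$ and every $\delta\in(0,1)$. So each $x$-derivative of $h$ is $O(e^{3\theta_0U})$, locally uniformly in $t$. By \eqref{FP}, the derivatives involving $t$ are $O(e^{4\theta_0U})$. As $\theta_0$ is arbitrarily small, $p$ is admissible.
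\end{proof}

\end{document}
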